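# The Stability of Hidden Convexity in Spectral Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voss, Belkin and Rademacher showed that when a graph has $k$ connected components, the local maxima of a contrast function over the unit sphere of the spectral embedding enumerate those components. We extend their theorem to graphs whose clusters are joined by edges. Let $\Upsilon$ be the ratio of the $(k+1)$-st Laplacian eigenvalue to the largest conductance of a cluster. For a broad class of contrasts, a constant lower bound on $\Upsilon$ forces every local maximum to lie within $O(\Upsilon^{-1/2})$ of a cluster direction, whatever the number and the sizes of the clusters.

If $\Upsilon$ also exceeds a constant times the logarithm of the ratio of cluster sizes, then there are exactly $2k$ local maxima, and this logarithm is necessary. We characterize the smooth contrasts for which a constant gap excludes spurious maxima. For $|t|^p$ the required gap is of order exactly $p^2/(p-2)$.

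**keywords:** spectral clustering, basis recovery, spurious maxima, spectral gap

## 1 Introduction

Multiway spectral clustering divides the vertices of a similarity graph into $k$ groups in two steps.

1. *Embedding.* The bottom $k$ eigenvectors of a graph Laplacian place the vertices in $\mathbb R^k$.
2. *Rounding.* The embedded points are converted into a partition.

Voss, Belkin and Rademacher [11] proposed to do the second step by optimization over the sphere. One applies a contrast $g$ to the projections of the embedded points on a direction, and maximizes the average $F_g$ of the resulting values. Their main result (Theorems 4 and 9 of the arXiv version) concerns graphs with exactly $k$ connected components. If $s\mapsto g(\sqrt s)$ is strictly convex, then the local maxima of $F_g$ are precisely the $k$ cluster directions and their negatives. The reason is a hidden convexity: in the squares of the unknown coordinates, $F_g$ is a convex function on a simplex.

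Graphs that one wants to cluster are usually connected, and then this change of variables is unavailable. We determine how much of the theorem remains true. The quality of a partition is measured by the gap $\Upsilon=\lambda_{k+1}/\rho$ of Peng, Sun and Zanetti [8], where $\rho$ is the largest conductance of a cluster. The setting of [11] is $\Upsilon=\infty$.

The two halves of the theorem behave differently. That *every local maximum is a cluster* needs only a constant gap. That *every cluster is a local maximum* needs a gap logarithmic in the imbalance of the cluster sizes. Neither requirement depends on $k$ or on the number of vertices. We also find which smooth contrasts have the first property: the hidden convexity must be uniform at infinity, and $g$ must satisfy a doubling condition.

The closest earlier work is that of Belkin, Rademacher and Voss [3]. They recover a hidden basis by "gradient iteration" from a perturbed gradient, with bounds polynomial in the dimension. We use their iteration in Section 5. Perturbation bounds for nearly orthogonally decomposable tensors appear in [1, 7]. Kileel, Klock and Pereira [5] locate the local maxima of a related perturbed objective above a given level. These results treat general perturbations, for which no dimension-free statement about all local maxima of $F_g$ is possible (Example 2).

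We also note that other rounding methods are known to work at constant gap. Macgregor and Sun [6] prove this for $k$-means with almost balanced clusters, and Sinop [9] gives a special-purpose algorithm for clusters of any sizes. We do not claim a new algorithmic bound. Our results describe the full set of local maxima of the objective of [11].

The analyses in [6, 8, 9] compare the eigenspace with the span of the cluster indicators in $L^2$. This does not control a contrast that grows faster than $t^2$. Our main tool is a comparison in $L^q$ for all $q$ up to order $\Upsilon$. It implies that the eigenspace is nearly closed under pointwise nonlinear maps. A different link between $L^q$ norms on the bottom eigenspace and sets of small conductance is given by Barak et al. [2].

Section 2 states the problem and the results. Section 3 develops the $L^q$ structure of the embedding. Section 4 excludes spurious maxima, and Section 5 counts the maxima near each cluster. Section 6 gives the examples which show that our conditions are needed.

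## 2 Basis Recovery on Well-Clustered Graphs

*A Note on Notation.* Each vertex $x$ has a mass $\mu_x>0$. We write $\int u=\sum_x\mu_xu(x)$. Inner products and the norms $\|\cdot\|_q$ are taken with respect to $\mu$, and $\|\cdot\|=\|\cdot\|_2$. Functions of a real variable act on $u:V\to\mathbb R$ pointwise. The indicator of a set $S$ is $\mathbf 1_S$, and $t^{\langle s\rangle}=\operatorname{sign}(t)|t|^s$.

### 2.1 Problem Statement

Let $G=(V,A)$ be a finite graph with symmetric non-negative weights $a_{xy}$ and with masses summing to $1$. Its Laplacian and energy are
$$Lu(x)=\frac1{\mu_x}\sum_y a_{xy}\big(u(x)-u(y)\big),\qquad \mathcal E(u)=\langle Lu,u\rangle=\sum_{\{x,y\}}a_{xy}\big(u(x)-u(y)\big)^2 .$$
Let $0=\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $L$.

Fix a partition of $V$ into non-empty clusters $S_1,\dots,S_k$, where $2\le k<|V|$ and $\lambda_{k+1}>0$. Put
$$w_j=\mu(S_j),\qquad \chi_j=\frac{\mathbf 1_{S_j}}{\sqrt{w_j}},\qquad \rho=\max_j\frac{\mathcal E(\mathbf 1_{S_j})}{w_j},\qquad \Upsilon=\frac{\lambda_{k+1}}{\rho}.$$
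We call $\Upsilon$ the *gap*, and we write $w_{\min}$ and $w_{\max}$ for the extreme cluster masses. Let $\mathcal X$ be the span of the bottom $k$ eigenfunctions. By Lemma 7 below, it is well defined when $\Upsilon>2$.

**Construction 1.** For an even function $g$, define
$$F_g(f)=\int g(f)\qquad\text{for } f\in\mathcal X,\ \|f\|=1 .$$
Local maxima are always taken on this sphere. A local maximum is *spurious* if its distance from every $\pm\chi_j$ exceeds $1/10$.

If the columns of $X$ are an orthonormal basis of $\mathcal X$ and $f=X\mathbf u$, then $f(x)$ is the projection of the embedded vertex $x$ on $\mathbf u\in\mathbb S^{k-1}$. Uniform masses therefore give exactly the objective of [11] for the unnormalized Laplacian. Masses proportional to the degrees give the $L_{\rm rw}$ embedding, with each vertex weighted by its degree. On regular graphs these agree with the $L_{\rm sym}$ objective. We make no claim about $L_{\rm sym}$ on irregular graphs.

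Before stating the results, we show why smallness of the perturbation cannot explain them.

**Example 2.** For $k$ equal components and $g(t)=t^4$, the objective in the hidden coordinates is $k\sum_ju_j^4$, with maximum $k$. The point $\mathbf v=k^{-1/2}(1,\dots,1)$ is critical, with second derivative $8$ along each great circle. Adding $3(\mathbf u\cdot\mathbf v)^4$ changes this second derivative to $-4$. Thus a perturbation of relative size $3/k$ can create a spurious maximum.

### 2.2 Maxima Structure at a Finite Gap

**Definition 3.** A *smooth contrast* is an even function $g\in C^2(\mathbb R)$ with $\frac{d^2}{ds^2}g(\sqrt s)>0$ for all $s>0$. Adding $c_0+c_1t^2$ to $g$ changes $F_g$ by a constant, so we always normalize $g(0)=g''(0)=0$. Set $b(t)=g'(t)/t$ and $b(0)=0$. Then $b$ is even and continuous, and $b,b'>0$ on $(0,\infty)$. The *convexity index* of $g$ is
$$\operatorname{ind}_g(t)=\frac{tb'(t)}{b(t)}=\frac{tg''(t)}{g'(t)}-1>0\qquad(t>0).$$
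For $0<\alpha\le\beta<\infty$, we call $g$ *$(\alpha,\beta)$-regular* if $\alpha\le\operatorname{ind}_g\le\beta$ on $(0,\infty)$.

Note that $g''=(1+\operatorname{ind}_g)\,b$ on $(0,\infty)$. The contrast $|t|^p$, $p>2$, has constant index $p-2$. Finite positive combinations of such powers are also regular.

**Theorem 4 (No spurious maxima).** *Let $g$ be $(\alpha,\beta)$-regular and let $\Upsilon\ge4\cdot10^5(1+\beta)$. Then every local maximum $f$ of $F_g$ satisfies*
$$\min_{j,\pm}\|f\pm\chi_j\|^2\le\frac{5000\,(1+1/\alpha)\sqrt{1+\beta}}{\Upsilon}.$$

The order $1/\Upsilon$ is optimal (Example 16). The error is relative to the cluster found: the set $\{f>1/(2\sqrt{w_j})\}$ differs from $S_j$ by mass at most $4w_j\|f-\chi_j\|^2$.

**Theorem 5 (Complete enumeration).** *For $0<\alpha\le\beta$ there are constants $C,c>0$, depending only on $\alpha$ and $\beta$, such that the following hold for every $(\alpha,\beta)$-regular $g$.*

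1. *If $\Upsilon\ge C\log(2w_j/w_{\min})$, then $F_g$ has exactly one local maximum $f_j$ within distance $1/10$ of $\chi_j$, and it is nondegenerate.*
2. *If $\Upsilon\ge C\log(2w_{\max}/w_{\min})$, then the local maxima of $F_g$ are exactly the $2k$ points $\pm f_1,\dots,\pm f_k$.*
3. *There are connected graphs with $k=3$, arbitrarily large gap, and $\Upsilon\ge c\log(2w_{\max}/w_{\min})$, on which $F_g$ has no local maximum within distance $1/10$ of $\pm\chi_1$.*

At $\Upsilon=\infty$ these theorems give $f_j=\chi_j$, which is the enumeration theorem of [11] for regular contrasts.

To treat all smooth contrasts, let $\Upsilon^*(g)$ be the infimum of the numbers $\Upsilon_0\ge3$ such that $F_g$ has no spurious maximum on any partitioned graph with gap at least $\Upsilon_0$. Here $|V|$, $k$ and the masses are unrestricted, and $\inf\emptyset=\infty$.

**Theorem 6 (Characterization of stable contrasts).** *A smooth contrast $g$ has $\Upsilon^*(g)<\infty$ if and only if*
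$$\liminf_{t\to\infty}\operatorname{ind}_g(t)>0\qquad\text{and}\qquad\limsup_{t\to\infty}\frac{g(2t)}{g(t)}<\infty. \tag{1}$$
*Moreover, there are absolute constants $c,C>0$ such that for all $p>2$,*
$$c\,\frac{p^2}{p-2}\le\Upsilon^*(|t|^p)\le C\,\frac{p^2}{p-2}.$$

We have not tried to optimize the numerical constants.

### 2.3 Choosing a Contrast Function

Theorem 6 separates the contrasts proposed in [11]. The powers $|t|^p$ are stable. After normalization, $e^{-t^2}$ and $-\log\cosh t$ have bounded $b$, so they violate the first condition in (1). (We take $\log\cosh$ with the sign that makes $g(\sqrt s)$ convex.)

The contrasts $-|t|$ and $-1/(1+e^{-|t|})$ are not smooth. Example 16 shows that they too have spurious maxima at arbitrarily large gaps. Thus, in the worst case over graphs, the powers are the only stable contrasts on that list.

## 3 The Spectral Embedding in $L^q$

In Sections 3–5 we scale the edge weights so that $\lambda_{k+1}=1$. We put $\epsilon=1/\Upsilon<1/2$ if $\Upsilon$ is finite, and otherwise let $\epsilon>0$ be arbitrarily small. In both cases $\rho\le\epsilon$. Set $\sigma=\sqrt{2\epsilon}$.

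Let $P$ be the orthogonal projection onto $\mathcal X$. Let $m_i(u)$ be the mean of $u$ on $S_i$, and let $\Pi u=\sum_im_i(u)\mathbf 1_{S_i}$. Then $\Pi$ is an orthogonal projection and a contraction on every $L^q$. Nothing in this section uses that the total mass is $1$.

We begin with the known $L^2$ comparison (see [4, 8, 9]).

**Lemma 7.** *We have $\lambda_k\le2\epsilon$ and $\|P-\Pi\|\le\sigma$. For every $u$,*
$$\|u-Pu\|^2\le\mathcal E(u),\qquad \|u-\Pi u\|\le\sqrt{\mathcal E(u)}+\sigma\|u\|. \tag{2}$$

*Proof.* If $u=\sum_ic_i\mathbf 1_{S_i}$, then $\mathcal E(u)\le2\sum_ic_i^2\mathcal E(\mathbf 1_{S_i})\le2\epsilon\|u\|^2$. Hence $\lambda_k\le2\epsilon$.

The first inequality in (2) holds because $\lambda_{k+1}=1$. It gives $\|(I-P)\Pi\|\le\sigma$. For orthogonal projections of equal rank, this norm equals $\|P-\Pi\|$. The second inequality in (2) follows from the triangle inequality. ∎

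### 3.1 Flat Functions

Fix $q\ge2$, and call $u$ *flat* if $\|u\|_q\le2\|\Pi u\|_q$. The next two lemmas show that $u$ is flat when $Lu$ is small, and that $Lu$ is small when $Lu$ is flat. Iterating these implications will separate $\mathcal X$ from $\mathcal X^\perp$.

**Lemma 8.** *If $\epsilon\le10^{-3}$ and $\|Lu\|_q\le\|u\|_q/(1000q)$, then $u$ is flat.*

*Proof.* Let $v=u^{\langle q/2\rangle}$, so that $\|v\|^2=\|u\|_q^q$. By Fact 19 and Hölder's inequality,
$$\mathcal E(v)\le\frac{q^2}{4(q-1)}\langle Lu,u^{\langle q-1\rangle}\rangle\le\frac q2\|Lu\|_q\|u\|_q^{q-1}\le\frac{\|v\|^2}{2000}.$$
So (2) gives $\|v-\Pi v\|^2\le0.0045\|v\|^2$.

Call $i$ good if the variance of $v$ on $S_i$ is at most $m_i(v)^2/64$. The other clusters contribute at most $64\|v-\Pi v\|^2$ to $\|\Pi v\|^2$. Therefore
$$\sum_{i\text{ good}}w_im_i(v)^2\ge\|v\|^2-65\|v-\Pi v\|^2\ge0.7\|v\|^2 .$$

For all real $y$ we have $|y^{\langle2/q\rangle}-1|\le2|y-1|$. On a good cluster with $m_i(v)\ne0$, apply this to $y=v/m_i(v)$ and average. The result is
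$$\left|\frac{m_i(u)}{m_i(v)^{\langle2/q\rangle}}-1\right|\le\frac14 .$$
Thus $|m_i(u)|^q\ge(3/4)^qm_i(v)^2$ on every good cluster. Summing gives $\|\Pi u\|_q\ge\frac34(0.7)^{1/q}\|u\|_q\ge\frac12\|u\|_q$. ∎

Define the absolute flux through the boundary of $S_i$ by
$$\Phi_i(u)=\sum_{x\in S_i,\ y\notin S_i}a_{xy}|u(x)-u(y)| .$$

**Lemma 9.** *For every $u$,*
$$\|\Pi Lu\|_q^q\le\sum_iw_i^{1-q}\Phi_i(u)^q\le(2\epsilon)^{q-1}\|Lu\|_q\|u\|_q^{q-1}. \tag{3}$$
*In particular, if $Lu$ is flat, then $\|Lu\|_q\le8\epsilon\|u\|_q$.*

*Proof.* The edges inside $S_i$ cancel in $\int_{S_i}Lu$, so $|m_i(Lu)|\le\Phi_i(u)/w_i$. This proves the first inequality.

The boundary of $S_i$ has weight at most $\epsilon w_i$, and each edge lies in at most two boundaries. By Hölder's inequality and Fact 20,
$$\sum_iw_i^{1-q}\Phi_i(u)^q\le2\epsilon^{q-1}\sum_{\{x,y\}}a_{xy}|u(x)-u(y)|^q\le(2\epsilon)^{q-1}\langle Lu,u^{\langle q-1\rangle}\rangle .$$
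Another use of Hölder's inequality gives (3). If $Lu$ is flat, (3) yields $\|Lu\|_q\le2^{q/(q-1)}\cdot2\epsilon\|u\|_q\le 8\epsilon\|u\|_q$. ∎

**Proposition 10.** *Let $2\le q\le10^{-5}/\epsilon$.*

1. *Every $f\in\mathcal X$ satisfies $\|f\|_q\le2\|\Pi f\|_q$ and $\|Lf\|_q\le8\epsilon\|f\|_q$.*
2. *Every $r\in\mathcal X^\perp$ satisfies $\|\Pi r\|_q\le45\sqrt{q\epsilon}\,\|r\|_q$.*
3. *Every $u$ satisfies $\|Pu\|_q\le5\|u\|_q$.*

*Proof.* Since $8\epsilon\le1/(1000q)$, Lemmas 9 and 8 give
$$Lu\text{ is flat}\ \Longrightarrow\ \|Lu\|_q\le8\epsilon\|u\|_q\ \Longrightarrow\ u\text{ is flat}. \tag{4}$$

Suppose that $f\in\mathcal X$ is not flat. By (4), no $L^nf$ is flat, and $\|L^nf\|_q\ge(8\epsilon)^n\|f\|_q>0$ for all $n$. This is impossible, because $L$ has spectral radius at most $2\epsilon$ on $\mathcal X$. So every element of $\mathcal X$ is flat. As $Lf\in\mathcal X$, part 1 follows from (4).

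On $\mathcal X^\perp$ the operator $L$ has an inverse of spectral radius $1$. If $u\in\mathcal X^\perp$ is flat, then by (4) every $L^{-n}u$ is flat and $\|u\|_q\le(8\epsilon)^n\|L^{-n}u\|_q\to0$. So no non-zero element of $\mathcal X^\perp$ is flat.

Given $0\ne r\in\mathcal X^\perp$, put $u=L^{-1}r$. Lemma 8 forces $\|u\|_q\le1000q\|r\|_q$. Then (3) gives $\|\Pi r\|_q\le(2000q\epsilon)^{1-1/q}\|r\|_q$. Since $2000q\epsilon\le1$ and $q\ge 2$, part 2 follows.

Finally, write $u=f+r$ with $f=Pu$. As $45\sqrt{q\epsilon}\le1/4$,
$$\|f\|_q\le2\|\Pi u\|_q+2\|\Pi r\|_q\le2\|u\|_q+\tfrac12\big(\|u\|_q+\|f\|_q\big).$$
This is part 3. ∎

### 3.2 Pointwise Maps of the Eigenspace

When the clusters are connected components, every pointwise function of an element of $\mathcal X$ lies in $\mathcal X$. The following is the substitute at a finite gap.

**Proposition 11.** *Let $h:(0,\infty)\to(0,\infty)$ be $C^1$ with $0\le th'(t)\le\beta h(t)$. Let $\psi(t)=t\,h(|t|)$ and $\psi(0)=0$. If $4(1+\beta)\epsilon\le10^{-5}$, then every $f\in\mathcal X$ satisfies*
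$$\|(I-P)\psi(f)\|^2\le480(1+\beta)\,\epsilon\,\|\psi(f)\|^2 .$$

*Proof.* Put $q=4(1+\beta)$, $\Psi=\psi^2$ and $y=Lf/(80\epsilon)$. We first show that
$$\int\Psi(y)\le5\int\Psi(f), \tag{5}$$
using the interpolation argument of Marcinkiewicz [12].

By Proposition 10, $M=LP/(40\epsilon)$ is a contraction on $L^q$ and on $L^3$. It is self-adjoint, so it is also a contraction on $L^{3/2}$. We have $2y=Mf$. Splitting $f$ at height $s$ and using Markov's inequality gives
$$\mu(|y|>s)\le s^{-3/2}\int_{|f|>s}|f|^{3/2}+s^{-q}\int_{|f|\le s}|f|^q .$$

Since $2\le s\Psi'(s)/\Psi(s)\le q/2$, we have $(s^{-3/2}\Psi)'\ge\frac14s^{-3/2}\Psi'$ and $-(s^{-q}\Psi)'\ge s^{-q}\Psi'$. Hence for $t>0$,
$$t^{3/2}\int_0^ts^{-3/2}\Psi'(s)\,ds\le4\Psi(t),\qquad t^q\int_t^\infty s^{-q}\Psi'(s)\,ds\le\Psi(t).$$
Multiplying the tail bound by $\Psi'(s)$ and integrating over $s>0$ proves (5).

Now let $\Theta(t)=\int_0^t\psi'(s)^2ds$. From $0\le\psi'(s)\le(1+\beta)h(|s|)$ and the monotonicity of $h$, we get $|\Theta(t)|\le(1+\beta)|t|\,h(|t|)^2$. Comparing $|y|$ with $|f|$ at each vertex gives
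$$|y\,\Theta(f)|\le(1+\beta)\big(\Psi(y)+\Psi(f)\big).$$
By (2), Fact 19 and (5),
$$\|(I-P)\psi(f)\|^2\le\mathcal E(\psi(f))\le80\epsilon\langle y,\Theta(f)\rangle\le480(1+\beta)\epsilon\int\Psi(f).\qquad∎$$

## 4 Absence of Spurious Maxima

Let $g$ be a smooth contrast and let $f$ be a local maximum of $F_g$. Put $\tau=\int b(f)f^2>0$. Differentiating along great circles gives
$$Pg'(f)=\tau f,\qquad \int g''(f)\phi^2\le\tau\|\phi\|^2\quad\text{for all }\phi\in\mathcal X\text{ with }\phi\perp f. \tag{6}$$
Define the *residual*
$$r=g'(f)/\tau-f=(I-P)g'(f)/\tau\in\mathcal X^\perp .$$

The proof in [11] moves mass between the vertices of the hidden simplex. We imitate that motion: multiply $f$ by a function that is constant on clusters, and project back to $\mathcal X$. The residual controls the cost of projecting.

**Lemma 12.** *Let $f$ be a local maximum. Suppose that for some $\alpha>0$,*
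$$g''(t)\ge b(t)+\alpha\big(b(t)-\tau/2\big)\qquad\text{for all }t. \tag{7}$$
*Then $\min_{j,\pm}\|f\pm\chi_j\|^2\le25(1+1/\alpha)\Delta$, where $\Delta=6\sigma\|r\|+4\sigma^2$.*

*Proof.* If $\xi$ is constant on each cluster and $|\xi|\le1$, then Lemma 7 gives
$$\|(I-P)(\xi f)\|\le\|\xi(f-\Pi f)\|+\|(I-P)(\xi\Pi f)\|\le2\sigma. \tag{8}$$

Let $\nu_i=\int_{S_i}f^2$. For $J\subseteq\{1,\dots,k\}$, put $\nu_J=\sum_{i\in J}\nu_i$ and $\xi=\sum_{i\in J}\mathbf 1_{S_i}-\nu_J$. Then $\int\xi f^2=0$ and $\|\xi f\|^2=\nu_J(1-\nu_J)$. Write $\phi=P(\xi f)=\xi f-\omega$. We have $\phi\perp f$ and $\|\omega\|\le2\sigma$.

Let $B=b(f)/\tau\ge0$, so that $r=(B-1)f$. Using $r\perp\mathcal X$ and (8) for $\xi^2$, we get
$$\int(B-1)\phi^2=\langle r,\xi^2f\rangle-2\langle r,\xi\omega\rangle+\int(B-1)\omega^2\ge-2\sigma\|r\|-4\sigma\|r\|-4\sigma^2=-\Delta .$$
Condition (7) says that $g''(f)/\tau-1\ge\alpha/2+(1+\alpha)(B-1)$. So (6) implies $\frac\alpha2\|\phi\|^2\le(1+\alpha)\Delta$. Consequently
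$$\nu_J(1-\nu_J)=\|\phi\|^2+\|\omega\|^2\le3(1+1/\alpha)\Delta .$$

The average of the left side over all $J$ is $\frac14(1-\sum_i\nu_i^2)\ge\frac14(1-\max_i\nu_i)$. Hence some $j$ has $1-\nu_j\le12(1+1/\alpha)\Delta$. Also $\langle f,\chi_j\rangle^2\ge\nu_j-\|f-\Pi f\|^2\ge\nu_j-\sigma^2$. Therefore
$$\min_\pm\|f\pm\chi_j\|^2\le2\big(1-\langle f,\chi_j\rangle^2\big)\le25(1+1/\alpha)\Delta.\qquad∎$$

*Proof of Theorem 4.* Regularity gives $g''\ge(1+\alpha)b$, so (7) holds. Proposition 11 with $h=b$ gives $\|r\|^2\le480(1+\beta)\epsilon(1+\|r\|^2)$. Hence
$$\|r\|^2\le500(1+\beta)\epsilon. \tag{9}$$
Thus $\Delta\le200\sqrt{1+\beta}\,\epsilon$, and Lemma 12 completes the proof. ∎

*Proof of Theorem 6, sufficiency and upper bound.* Theorem 4 with $\alpha=\beta=p-2$ gives $\Upsilon^*(|t|^p)\le5\cdot10^5(p-1)^2/(p-2)$.

Now let $g$ satisfy (1), and let $f$ be a local maximum. The total mass is $1$, so $\int_{|f|<1/2}f^2\le1/4$. It follows that $\tau\ge\tau_0:=\frac34b(1/2)$. Choose $t_0>0$ with $b(t_0)\le\tau_0/2$. By continuity and (1), the number $\alpha=\inf_{t\ge t_0}\operatorname{ind}_g(t)$ is positive. Condition (7) holds for $|t|\ge t_0$ because $g''\ge(1+\alpha)b$ there. It holds for $|t|<t_0$ because $g''\ge b$ and $b\le\tau/2$ there.

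It remains to bound $r$. Convexity of $g$ gives $g(t)\le t^2b(t)\le g(2t)$. So by (1), the function $\hat b=b+b(1)$ satisfies $\hat b(2t)\le K\hat b(t)$ for all $t$, for some $K=K(g)$. Put $h(t)=\int_1^2\hat b(st)\,ds$. For $t>0$,
$$\hat b\le h\le K\hat b,\qquad 0\le th'(t)=2\hat b(2t)-\hat b(t)-h(t)\le2Kh(t).$$

Let $u=f\hat b(f)$ and $v=fh(f)$. If $\epsilon$ is small in terms of $K$, Proposition 11 gives $\|(I-P)v\|\le\|v\|/(2K)\le\|u\|/2$. Hence
$$\|u\|^2\le\langle u,v\rangle\le K\|Pu\|\,\|u\|+\tfrac12\|u\|^2 .$$
Since $Pu=(\tau+b(1))f$, we obtain
$$\|r\|\le\|g'(f)\|/\tau\le\|u\|/\tau\le2K\big(1+b(1)/\tau_0\big).$$
Lemma 12 now bounds the squared distance from $f$ to some $\pm\chi_j$ by $C(g)\sqrt\epsilon$. So $\Upsilon^*(g)<\infty$. ∎

## 5 Maxima Structure Near a Cluster

We now prove parts 1 and 2 of Theorem 5. Being close to $\chi_j$ in $L^2$ says little about the values of a function on much smaller clusters. We control those values with Proposition 10, at an exponent logarithmic in the ratio of masses.

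Fix $j$ and an $(\alpha,\beta)$-regular $g$. We may assume $\alpha\le1$. Divide all masses and edge weights by $w_j$, multiply functions by $\sqrt{w_j}$, and replace $g$ by a positive multiple of $g(\cdot/\sqrt{w_j})$. This preserves $L$, the gap, distances, regularity and local maxima. We may thus assume
$$w_j=1,\qquad\chi:=\chi_j=\mathbf 1_{S_j},\qquad g'(1)=1 .$$
Theorem 4 and (9) remain valid, since their proofs did not use the total mass. Regularity gives
$$|t|^\beta\le b(t)\le|t|^\alpha\ \ (|t|\le1),\qquad b(t)\le|t|^\beta\ \ (|t|\ge1),\qquad(1+\alpha)b\le g''\le(1+\beta)b. \tag{10}$$

In this section, the constants in $O(\cdot)$ and the meaning of "small" depend only on $\alpha$ and $\beta$. Define $\theta\in(0,1)$ by $(1+\alpha)\theta^\beta=1+\alpha/2$. The first lemma makes no assumption on cluster sizes.

**Lemma 13.** *Let $\epsilon$ be small, and let $f$ be a local maximum with $\|f-\chi\|\le1/10$. Then $\|f-\chi\|=O(\sqrt\epsilon)$, $\tau=1+O(\sqrt\epsilon)$, and*
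$$\mu\big(S_i\cap\{|f|<\theta\}\big)\ge\alpha w_i/4\qquad\text{for all }i\ne j .$$

*Proof.* The first claim follows from Theorem 4, as the points $\pm\chi_i$ are at least $\sqrt2$ apart. Together with (9), it yields a vertex $x\in S_j$ with $r(x)^2+(f(x)-1)^2=O(\epsilon)$. Thus $\tau=g'(f(x))/(f(x)+r(x))=1+O(\sqrt\epsilon)$.

Let $\phi=P\chi_i-\langle\chi_i,f\rangle f$, the projection of $\chi_i$ onto $\mathcal X\cap f^\perp$. Then $\|\phi\|\le1$ and $\|\phi-\chi_i\|=O(\sqrt\epsilon)$. On the set $U=\{|f|\ge\theta\}$ we have $g''(f)\ge1+\alpha/2$. So (6) gives $(1+\alpha/2)\|\phi\mathbf 1_U\|^2\le\tau$. Since $(1+\alpha/2)^{-1}\le1-\alpha/3$,
$$\mu(S_i\cap U)/w_i=\|\chi_i\mathbf 1_U\|^2\le1-\alpha/3+O(\sqrt\epsilon)\le1-\alpha/4.\qquad∎$$

### 5.1 Estimates on Individual Clusters

Put
$$\kappa=1/w_{\min},\qquad q=2+\log\kappa,\qquad Q=10^{-5}/\epsilon,\qquad\delta=\sqrt{q\epsilon}.$$
Then $w_i^{-1/q}\le e$ for all $i$. Since $q\le3\log(2\kappa)$, the hypothesis of Theorem 5(1) lets us take $\delta$ as small as we wish. In particular we assume $Q\ge4(1+\beta)q$. Define $\|f\|_*=\max\{\|f\|,\max_i|m_i(f)|\}$.

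**Lemma 14.** *Let $f\in\mathcal X$ have $\|f\|_*\le2$, and let $T=\{|f|>24\}$. Then:*

1. *$\kappa\int_T|f|^s=O(\epsilon^2)$ for $0\le s\le4(1+\beta)$.*
2. *The variance of $f$ on each $S_i$ is $O(\epsilon)$.*
3. *$\|Pg'(f)-\chi\|=O(\|f-\chi\|+\sqrt\epsilon)$.*
4. *$m_i(Pg'(f))=g'(m_i(f))+O(\delta)$ for each $i$.*

*Proof.* For $2\le s\le Q$ we have $\|\Pi f\|_s^s\le2^{s-2}\|f\|^2\le2^s$. So Proposition 10 gives
$$\|f\|_s\le4\qquad(2\le s\le Q). \tag{11}$$

*Part 1.* By (11) and $\kappa\le3^Q$, we have $\kappa\int_T|f|^s\le3^Q24^{s-Q}4^Q=24^s2^{-Q}=O(\epsilon^2)$.

*Part 2.* Let $u$ equal $f$ clipped to $[-24,24]$ on $S_i$, and $0$ elsewhere. On an edge inside $S_i$,
$$(u(x)-u(y))^2\le(f(x)-f(y))(u(x)-u(y)).$$
On a boundary edge, $|u(x)-u(y)|\le24$. Therefore
$$\mathcal E(u)\le\langle Lf,u\rangle+24\,\Phi_i(f)+24^2\epsilon w_i .$$
By Proposition 10 and (11), $\|Lf\|_q\le32\epsilon$. By Hölder's inequality and (3), both $\int_{S_i}|Lf|$ and $\Phi_i(f)$ are at most $32\epsilon w_i^{1-1/q}\le32e\,\epsilon w_i$. Hence $\mathcal E(u)=O(\epsilon w_i)$, and (2) gives $\|u-\Pi u\|^2=O(\epsilon w_i)$. Finally, $\|f\mathbf 1_{S_i}-u\|^2\le\int_Tf^2=O(\epsilon^2w_i)$ by part 1.

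*Part 3.* We have $g'(\chi)=\chi$, and $g'$ is $O(1)$-Lipschitz on $[-24,24]$. On $T$ we have $|g'(f)-\chi|\le2|f|^{1+\beta}$. So part 1 gives $\|g'(f)-\chi\|=O(\|f-\chi\|+\epsilon)$. Now use $\|P\chi-\chi\|\le\sigma$.

*Part 4.* The same Lipschitz bound, with parts 1 and 2, gives $m_i(g'(f))=g'(m_i(f))+O(\sqrt\epsilon)$. Since $|g'(t)|\le|t|+|t|^{1+\beta}$, (11) gives $\|g'(f)\|_q\le4+4^{1+\beta}$. For $v=(I-P)g'(f)$, Proposition 10 then yields
$$|m_i(v)|\le w_i^{-1/q}\|\Pi v\|_q\le45e\,\delta\cdot6\|g'(f)\|_q=O(\delta).\qquad∎$$

### 5.2 Existence and Uniqueness

Consider the gradient iteration of [3],
$$\Gamma(f)=\frac{Pg'(f)}{\|Pg'(f)\|},$$
on the compact convex set
$$\mathcal K=\{f\in\mathcal X:\ \|f-\chi\|\le\eta,\ \ |m_i(f)|\le\eta\text{ for all }i\ne j\}.$$

**Lemma 15.** *There is $\eta=\eta(\alpha,\beta)\in(0,1/10)$ such that, for small $\delta$, the set $\mathcal K$ is non-empty, $\Gamma(\mathcal K)\subseteq\mathcal K$, and $\|D\Gamma\|\le1/2$ on $\mathcal K$.*

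*Proof.* We take $\delta\le\eta<1/10$. The implied constants below do not depend on $\eta$.

Let $f\in\mathcal K$. Then $\|f\|_*\le2$. For small $\eta$, Lemma 14(3) gives $\|Pg'(f)\|\ge1/2$ and $\|\Gamma(f)-\chi\|=O(\eta)$. For a unit vector $\phi\in\mathcal X$, it follows that
$$\|D\Gamma(f)\phi\|\le2\operatorname{dist}\big(P(g''(f)\phi),\ \mathbb R\,\Gamma(f)\big).$$
Split $g''(f)\phi$ into its restrictions $u_1,u_2,u_3$ to $S_j\setminus T$, to $V\setminus(S_j\cup T)$, and to $T$.

- We have $\|u_1\|=O(1)$, and $\Pi u_1$ is a multiple of $\chi$. As $\|P-\Pi\|\le\sigma$, the vector $Pu_1$ lies within $O(\eta)$ of $\mathbb R\,\Gamma(f)$.
- Off $T$, the function $g''(f)$ is $O(|f|^\alpha)$, and in particular $O(1)$. Write $\phi=\Pi\phi+(\phi-\Pi\phi)$. Jensen's inequality and Lemma 14(2) give
$$\|u_2\|=O\Big(\max_{i\ne j}m_i(f^2)^{\alpha/2}+\sigma\Big)=O(\eta^\alpha).$$
- Since $|\Pi\phi|\le\sqrt\kappa$, Proposition 10 gives $\|\phi\|_4^4\le16\|\Pi\phi\|_4^4\le16\kappa$. By Cauchy–Schwarz, (10) and Lemma 14(1), $\|u_3\|^4\le16\kappa\int_Tg''(f)^4=O(\epsilon^2)$.

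Thus $\|D\Gamma\|=O(\eta^\alpha)$ on $\mathcal K$. Fix $\eta$ so small that this is at most $1/2$ and that $\eta^\alpha\le1/4$.

By Lemma 7, $\Pi$ maps $\mathcal X$ bijectively onto the span of the cluster indicators. Let $f_0\in\mathcal X$ have $\Pi f_0=\chi$. Then $\|f_0-\chi\|\le\sigma\|f_0\|$, so $\|f_0-\chi\|=O(\sqrt\epsilon)$ and $f_0\in\mathcal K$ for small $\delta$.

For $f\in\mathcal K$ and $i\ne j$, parts 3 and 4 of Lemma 14 now give
$$\|\Gamma(f)-\chi\|\le\tfrac12\|f-f_0\|+\|\Gamma(f_0)-\chi\|\le\eta/2+O(\delta),$$
$$|m_i(\Gamma(f))|\le2\eta^{1+\alpha}+O(\delta)\le\eta/2+O(\delta).$$
For small $\delta$, both bounds are at most $\eta$. ∎

*Proof of Theorem 5, parts 1 and 2.* By Lemma 15 and the contraction principle, $\Gamma$ has a unique fixed point $f_j\in\mathcal K$. It is a unit vector satisfying $Pg'(f_j)=\tau f_j$ with $\tau>0$. For $\phi\in\mathcal X$ orthogonal to $f_j$,
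$$\int g''(f_j)\phi^2=\tau\langle D\Gamma(f_j)\phi,\phi\rangle\le\tfrac\tau2\|\phi\|^2 .$$
Hence $f_j$ is a nondegenerate local maximum.

Let $f$ be any local maximum within $1/10$ of $\chi$. By (6) it is a fixed point of $\Gamma$, so it suffices to show that $f\in\mathcal K$. Lemma 13 gives $\|f-\chi\|=O(\sqrt\epsilon)$.

Apply Lemma 14(2) to $f/\|f\|_*$. It shows that $f$ has variance $O(\epsilon)\|f\|_*^2$ on each cluster. For $i\ne j$, Lemma 13 says that $|f|<\theta$ on at least an $\alpha/4$ fraction of $S_i$. Therefore
$$|m_i(f)|\le\theta+O(\sqrt\epsilon)\|f\|_*\qquad(i\ne j).$$
Since $|m_j(f)|\le\|f\|=1$ and $\theta<1$, this forces $\|f\|_*=1$ for small $\epsilon$. It then gives $|m_i(f)|\le\theta':=(1+\theta)/2$ for $i\ne j$.

Now (6), (10) and Lemma 14(4) yield
$$\tau|m_i(f)|\le(\theta')^\alpha|m_i(f)|+O(\delta).$$
As $\tau=1+O(\sqrt\epsilon)$, we conclude that $m_i(f)=O(\delta)$. So $f\in\mathcal K$, and $f=f_j$. This proves part 1.

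For part 2, enlarge $C$ so that Theorem 4 excludes spurious maxima. Then apply part 1 to each $j$ and use that $F_g$ is even. ∎

## 6 Extremal Examples

We give three families of graphs with $k=3$. They show the need for the first condition in (1), for the second condition in (1), and for the logarithm in Theorem 5. Each depends on a small parameter $\gamma$. Here we do not normalize $\lambda_{k+1}$.

### 6.1 A Vertex Between Two Clusters

**Example 16.** Let $0<\gamma\le1/3$, $t\ge2$ and $w=1/(2t^2)$. Take vertices $x_+,x_-$ of mass $w$, a vertex $z$ of mass $2\gamma w$, and an isolated vertex $o$ with the remaining mass. Join $z$ to each of $x_\pm$ with weight $\gamma w$. The clusters are $\{x_+,z\}$, $\{x_-\}$ and $\{o\}$.

The eigenvalues are $0,0,\gamma,1+\gamma$, and $\rho=\gamma$. Thus $\Upsilon=1+1/\gamma$. The space $\mathcal X$ is spanned by $\mathbf 1_o$, $\mathbf 1_{\{x_+,x_-,z\}}$ and the unit vector $f=t(\mathbf 1_{x_+}-\mathbf 1_{x_-})$.

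The last eigenfunction equals $\gamma$ at $x_\pm$, $-1$ at $z$ and $0$ at $o$. So the squared distance from $\chi_2$ to $\mathcal X$ is $1/(2\Upsilon)$, and the rate in Theorem 4 is optimal.

For a smooth contrast, $g'(f)=b(t)f$, so $f$ is critical. The Hessian of $F_g$ at $f$ is diagonal in the other two spanning vectors. Its eigenvalues are
$$-b(t)\qquad\text{and}\qquad\frac{g''(t)}{1+\gamma}-b(t)=\frac{b(t)\,(\operatorname{ind}_g(t)-\gamma)}{1+\gamma}.$$
Also $|\langle f,\chi_j\rangle|\le1/\sqrt2$ for all $j$. Hence $f$ is a spurious maximum whenever $\operatorname{ind}_g(t)<\gamma$.

Suppose instead that $g$ is even, $C^2$ away from $0$, and has a negative right derivative at $0$. Move a distance $s$ from $f$ along the sphere. The terms of $F_g$ at $x_\pm$ change by $O(s^2)$ in total, since their first-order changes cancel. The terms at $z$ and $o$ decrease in total by at least a constant times $s$. So $f$ is a spurious maximum for every $\gamma$.

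### 6.2 An Eigenfunction with a Tall Spike

**Example 17.** Let $0<\gamma\le1/10$ and $N=\lceil4/\gamma\rceil$. Take two copies of the path $v_0,\dots,v_N$, in which $v_l$ has mass $4^{-l}$ and the edge $v_{l-1}v_l$ has weight $4^{-l}$. Join the two copies of $v_0$ with weight $\gamma$. Scale masses and weights by a common factor so that the union $W$ of the paths has mass $w\in(0,1)$. Add an isolated vertex $o$ of mass $1-w$. The clusters are the two paths and $\{o\}$.

By Fact 21, a function vanishing at $o$ and at both copies of $v_0$ has Rayleigh quotient at least $1/4$. Hence $\lambda_4\ge1/4$ and $\Upsilon\ge1/(4\gamma)$.

The least eigenvalue among functions that are odd under the exchange of the paths is
$$\vartheta=\min_u\frac{2\gamma u_0^2+\sum_{l\ge1}4^{-l}(u_l-u_{l-1})^2}{\sum_{l\ge0}4^{-l}u_l^2}.$$
Testing with $u=1$ gives $\vartheta\le2\gamma\le1/5$. By Fact 21, the denominator is at most $\frac83u_0^2+8\sum_{l\ge1}4^{-l}(u_l-u_{l-1})^2$, so $\vartheta\ge3\gamma/4$. Thus $\mathcal X$ is spanned by $\mathbf 1_o$, $\mathbf 1_W$ and the corresponding unit eigenfunction $\varphi$.

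We may take the minimizer $u$ to be non-negative. Summing the eigenvalue equation over $v_l,\dots,v_N$ gives, for $l\geq 1$,
$$4^{-l}(u_l-u_{l-1})=\vartheta\sum_{i\ge l}4^{-i}u_i\ge\vartheta\,4^{-l}u_l .$$
So $u_l\le(1-\vartheta)^{N-l}u_N$. Since $4(1-\vartheta)^2>2$,
$$\sum_l4^{-l}u_l^2\le2(1-\vartheta)^{2N}u_N^2\le2e^{-6}u_N^2<u_N^2/100 .$$
Consequently $H:=\max|\varphi|=H_0/\sqrt w$, where $H_0>10$ depends only on $\gamma$. This maximum is attained on a set of mass at least $4^{-N-1}w$.

Let $g$ be a smooth contrast, and let $f$ maximize $F_g$ on the unit circle of $\operatorname{span}(\mathbf 1_W,\varphi)$. Convexity of $g(\sqrt{\cdot})$ gives $g(ct)\le c^2g(t)$ for $|c|\le1$. Also $g(t)=o(t^2)$ at $0$. So, uniformly for $f'$ on this circle,
$$F_g(f'\cos s+\chi_3\sin s)\le F_g(f)\cos^2s+o(s^2).$$
As $F_g(f)>0$, the point $f$ is a local maximum on the whole sphere.

Suppose that $f$ is not spurious. Then it lies within $1/10$ of $\pm\chi_1$ or $\pm\chi_2$. Its coefficient on $\mathbf 1_W/\sqrt w$ has absolute value at least $1/\sqrt2-1/10>0.6$, so its coefficient on $\varphi$ has absolute value below $0.8$. Hence $|f|\le w^{-1/2}+0.8H\le0.9H$. From $F_g(\varphi)\le F_g(f)$ we obtain
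$$g(H)\le4^{N+1}g(0.9H). \tag{12}$$

*Proof of Theorem 6, necessity and lower bound.* Let $\Upsilon^*(g)<\Upsilon_0<\infty$. Example 16 with $\gamma=1/\Upsilon_0$ gives $\operatorname{ind}_g(t)\ge1/\Upsilon_0$ for all $t\ge2$.

Example 17 with $\gamma=1/(10\Upsilon_0)$ gives (12) for all $H>H_0$, as $w$ ranges over $(0,1)$. Since $0.9^7<1/2$, this bounds $g(2t)/g(t)$ for large $t$. Thus (1) holds.

For $g=|t|^p$, the two conclusions read
$$\Upsilon_0\ge\frac1{p-2},\qquad p\log(10/9)\le(40\Upsilon_0+2)\log4 .$$
The lower bound follows from $p^2/(p-2)=p+2+4/(p-2)$. ∎

### 6.3 A Large Cluster without a Maximum

**Example 18.** Let $0<\gamma\le1/256$ and $N\ge2$. Take vertices $x_+,x_-$ of mass $1$, vertices $v_1,\dots,v_N$ of masses $\mu_l=\gamma4^{-l}$, and a vertex $y$ of mass $\mu_y=\mu_N$. The edges are:

- $x_+v_1$ and $x_-v_1$, each of weight $\gamma/4$;
- $v_{l-1}v_l$, of weight $\mu_l$, for $2\le l\le N$;
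- $v_Ny$, of weight $\gamma\mu_y$.

The clusters are $S_1=\{x_-\}$, $S_2=\{x_+,v_1,\dots,v_N\}$ and $S_3=\{y\}$. We keep the normalization $w_1=1$ of Section 5, so the total mass is some $Z\le3$.

We have $\rho\le\gamma$. Fact 21, applied to functions vanishing at $x_\pm$ and $y$, gives $\lambda_4\ge1/4$. So $\Upsilon\ge1/(4\gamma)$. The space $\mathcal X$ is spanned by the constants, by $\varphi=\mathbf 1_{x_+}-\mathbf 1_{x_-}$ (with eigenvalue $\gamma/4$), and by an eigenfunction that takes equal values at $x_\pm$. The eigenvalue $\vartheta$ of the latter is at most $2\gamma$.

To describe this eigenfunction, merge $x_\pm$ into a vertex $v_0$ of mass $\mu_0=2$, and write $v_{N+1}=y$. Then $\vartheta$ is the minimum of $\mathcal E(u)/\|u-\bar u\|^2$ on the resulting path, where $\bar u$ is the mean of $u$. Replacing the increments of $u$ by their absolute values preserves the numerator and does not decrease the denominator. So there is a non-decreasing $\zeta\in\mathcal X$ with
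$$\zeta_0=0,\qquad\zeta_{N+1}=1,\qquad L\zeta=\vartheta(\zeta-\bar\zeta).$$

Let $\Sigma=\sum_{l=1}^N\mu_l\zeta_l^2$. Fact 21 gives $\Sigma\le4\mathcal E(\zeta)\le8\gamma(\Sigma+\mu_y)$, so $\Sigma\le16\gamma\mu_y$. Since $\mu_N=\mu_y$,
$$0\le\zeta_l\le\zeta_N\le4\sqrt\gamma\qquad(1\le l\le N). \tag{13}$$
The equation at $y$ then gives $\vartheta\ge\gamma(1-\zeta_N)\ge3\gamma/4$.

For $2\le l\le N$, sum the equation over $v_l,\dots,v_{N+1}$. This gives
$$\mu_l\zeta_l\ge\mu_l(\zeta_l-\zeta_{l-1})=\frac\vartheta Z\sum_{i'<l\le i}\mu_{i'}\mu_i(\zeta_i-\zeta_{i'})\ge\frac{2\vartheta\mu_y}3\ge\frac{\gamma\mu_y}2, \tag{14}$$
where we kept only the term $(i',i)=(0,N+1)$.

Thus $\zeta$ is small along the path, but its integral over the path is at least of order $\gamma N\mu_y$. This accumulated contribution destroys the maximum near $\chi_1$.

*Proof of Theorem 5, part 3.* Normalize $g$ as in Section 5. Put $c_\alpha=(1-2^{-\alpha})/4$. Take Example 18 with $\gamma$ small in terms of $\alpha,\beta$, and with $N=\lceil6/(c_\alpha\gamma)\rceil+2$. Then $w_{\max}/w_{\min}\le2\cdot4^N/\gamma$, so
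$$\log(2w_{\max}/w_{\min})=O(1/\gamma)=O(\Upsilon).$$

Suppose that $f=c_0+c_1\varphi+c_2\zeta$ is a local maximum within $1/10$ of $\chi_1$. Lemma 13 gives
$$\tau=1+O(\sqrt\gamma),\qquad c_0=\tfrac12\big(f(x_+)+f(x_-)\big)=\tfrac12+O(\sqrt\gamma).$$
It also gives $|f(y)|<1$, because $S_3$ is a single vertex. Hence $|c_2|\le2$, and (13) gives $f(v_l)=\frac12+O(\sqrt\gamma)$ for $1\le l\le N$.

By (10), $g'(1/2)\le2^{-1-\alpha}$. So for small $\gamma$ we have $g'(f)-\tau f\le-c_\alpha$ at $v_1,\dots,v_N$, while $|g'(f)-\tau f|\le3$ at $y$. The first condition in (6) and the bound (14) now give
$$0=\langle g'(f)-\tau f,\zeta\rangle\le3\mu_y-c_\alpha(N-1)\gamma\mu_y/2<0 .$$
This is a contradiction. Since $F_g$ is even, there is no local maximum near $-\chi_1$ either. ∎

The lower bounds do not rely on non-uniform vertex masses. By continuity, the arguments above need only rational values of $\gamma$ and $w$, and then all masses are rational. Replace each vertex by a number of equal-mass copies proportional to its mass, and spread each edge weight evenly over the pairs of copies. Join the copies of one vertex to each other by sufficiently heavy edges. The Laplacian acts as before on functions that are constant on copies, and its other eigenvalues are arbitrarily large. So $\Upsilon$ and $F_g$ are unchanged.

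## Appendix A. Facts About Energies and Powers

The first fact is the Stroock–Varopoulos inequality (see [10]), stated for a general nonlinearity.

**Fact 19.** *Let $\psi:\mathbb R\to\mathbb R$ be locally Lipschitz, and let $\Theta(t)=\int_0^t\psi'(s)^2ds$. Then $\mathcal E(\psi(u))\le\langle Lu,\Theta(u)\rangle$.*

*Proof.* By Cauchy–Schwarz, $(\psi(s)-\psi(t))^2\le(s-t)(\Theta(s)-\Theta(t))$. Sum this over the edges. ∎

**Fact 20.** *For $q\ge2$ and real $s,t$, we have $|s-t|^q\le2^{q-2}(s-t)(s^{\langle q-1\rangle}-t^{\langle q-1\rangle})$.*

*Proof.* If $s$ and $t$ have the same sign, use the superadditivity of $x\mapsto x^{q-1}$ on $[0,\infty)$. Otherwise use its convexity. ∎

The last fact is a discrete Hardy inequality.

**Fact 21.** *For real $u_0,\dots,u_N$,*
$$\sum_{l=1}^N4^{-l}(u_l-u_0)^2\le4\sum_{l=1}^N4^{-l}(u_l-u_{l-1})^2 .$$

*Proof.* We have $2^{-l}(u_l-u_0)=\sum_{i=1}^l2^{-(l-i)}\cdot2^{-i}(u_i-u_{i-1})$. Convolution with $(2^{-n})_{n\ge0}$ has norm at most $2$ on $\ell^2$. ∎
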